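# Inverse Bin-Packing under the $L_1$-Norm: Approximation with Poly-Log-Log Additive Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse bin-packing number problem, IBPN, asks for the smallest change of the item sizes after which all items fit into $K$ bins of capacity $B$. For the $L_1$-norm, we give a deterministic polynomial-time algorithm whose perturbation exceeds the optimum by at most $B(\log\log K)^{O(1)}$. The same additive guarantee holds for extensible bin packing and for the maximum bin load problem. By contrast, the additive integrality gap of ordinary bin packing with $n$ items can be of order $\sqrt{\log n/\log\log n}$. The algorithm rests on a rounding theorem for weighted triples of integers with a fixed sum.

Keywords: Inverse Optimization, Bin-Packing Problem, Extensible Bin Packing, Additive Approximation, Discrepancy

## 1. INTRODUCTION

The bin-packing problem takes the item sizes as fixed and minimizes the number of bins. When the bins are machines or shifts that have already been paid for, their number is fixed and the sizes have to give way. One then wants to know how little must be cut.

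This is a question of inverse optimization (Ahuja and Orlin, 2001; Heuberger, 2004). Chung (2012) formalized it as the *inverse bin-packing number problem*, IBPN; see also (Chung and Park, 2015). The input is a list of $n$ positive integer sizes $w_i$ and $K$ bins of integer capacity $B$. The task is to find positive integer sizes $w'$ that fit into the bins and minimize $\|w-w'\|_p$. We treat $p=1$ and assume $n\le KB$, which is the condition for feasibility. The optimal value is denoted by $\beta$.

Deciding whether $\beta=0$ is NP-hard, so guarantees must be additive. Chung (2012) excluded a constant additive error unless P = NP. That proof scales up the instance, and it leaves open how small the error can be in units of $B$. The approximation scheme in the same paper gives an error of $\varepsilon KB$. Up to the additive term $KB$, IBPN coincides with extensible bin packing, which has an approximation scheme (Alon *et al.*, 1998) and an asymptotic fully polynomial one (Coffman and Lueker, 2006). When $\beta=0$, the algorithm of Hoberg and Rothvoss (2017) gives an error of $O(B\log K)$.

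For ordinary bin packing, the logarithm cannot be removed. Every constant additive error is NP-hard to achieve (OpenAI, 2026; see also Doron-Arad, 2026), and the additive gap of the configuration LP can be of order $\sqrt{\log n/\log\log n}$ (Ripatti, 2026). In this paper, we show that the inverse problem admits an exponentially smaller error.

**Theorem 1:** *There are an absolute constant $c$ and a deterministic polynomial-time algorithm that returns, for every feasible instance of IBPN under the $L_1$-norm, a solution of value at most*
$$\beta+O\big(B\,(\log\log (K+4))^{c}\big).$$

We describe a placed item by its start, length and end, as in arc-flow models (Valério de Carvalho, 1999) and in (Doron-Arad, 2026). Selecting among the triples of an LP solution is a discrepancy problem for three permutations; compare (Eisenbrand *et al.*, 2013). For a bounded number of permutations, even the root-mean-square discrepancy can be of order $\sqrt{\log n}$ (Franks, 2018). We therefore reserve new triples that absorb the rounding errors, in the spirit of the absorbing method (Rödl *et al.*, 2006). The rounding uses the argument of Beck and Fiala (1981), together with alternating paths under a few side constraints, an idea familiar from budgeted matching (Grandoni *et al.*, 2014).

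Section 2 reduces Theorem 1 to a rounding theorem. Section 3 builds the reservoir of new triples, and Section 4 carries out the rounding. Section 5 lists some open questions.

## 2. REDUCTION OF IBPN TO A ROUNDING PROBLEM

**Definition 1:** The *overflow* of an assignment of the items to the $K$ bins is $\sum_k(\mathrm{load}_k-B)_+$.

**Proposition 1:** *The minimum overflow equals $\beta$, and any assignment yields in polynomial time a solution of value at most its overflow. At an additive loss of $2B$, we may assume that $w_i\le B$ for all $i$ and $n\le 2K^2+1$.*

**Proof:** A solution costs at least the overflow of its packing. Conversely, while some bin has more than $B$ items, move one of them to a bin with fewer than $B$ items. This does not increase the overflow. We can then cut the overflow of each bin while keeping all sizes positive.

Reducing a size $w_i>B$ to $B$ lowers every overflow by $w_i-B$. The case $K=1$ is trivial. If $\sum_i w_i\ge 2KB$, then adding the items one by one to a least loaded bin fills every bin, which is optimal. Otherwise, repeatedly glue two items of size less than $B/K$. At most $2K^2+1$ items remain.

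To bound the loss, keep the items of original size at least $B/K$ where an optimal assignment puts them, and add the others to least loaded bins. If all bins become full, the result is optimal. Otherwise, each bin that receives an item overflows by less than $2B/K$. ∎

**Definition 2:** Let $h,\tau$ be positive integers, and put $Q=2^h$, $T=h\tau$ and $\Lambda=Q^\tau$. We assume that $T^4\le Q$ and that $h$ is at least a large absolute constant $h_0$. We write $X\lesssim Y$ if $X\le h^CY$ for an absolute constant $C$. The constant $h_0$ is chosen so that each factor $h^C$ occurring below is at most $\sqrt Q$.

There are three *lines*, each a copy of $\{0,\dots,\Lambda-1\}$, whose points are called *positions*. A *triple* $e=(e_1,e_2,e_3)$ has an *endpoint* $e_\theta$ on each line $\theta$, and satisfies $e_1+e_2+e_3=\Lambda$. For a weighting $x$ of the triples, $|x|$ is its total weight, and $\partial x(y)$ is the weight of the triples with endpoint $y$. For a function $\sigma$ on positions, put $\sigma(X)=\sum_{y\in X}\sigma(y)$, $|\sigma|_1=\sum_y|\sigma(y)|$ and
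$$\|\sigma\|=\sum_y|\sigma([0,y])| .$$
Sums over $y$ run through all three lines, and $[0,y]$ is taken on the line of $y$.

**Theorem 2:** *Let $\pi\ge0$ be a rational weighting of triples with endpoints in $[\Lambda/4,\Lambda/2]$. In time polynomial in $\Lambda$ and the encoding length of $\pi$, one can compute an integer weighting $P\ge0$ of triples with endpoints at most $3\Lambda/4$ such that $\|\partial P-\partial\pi\|\lesssim\Lambda$.*

**Proof of Theorem 1:** Apply Proposition 1. Take $h=\max\{h_0,\lceil5\log_2\log_2 16n\rceil\}$ and the least $\tau$ with $\Lambda\ge16n$. Then $T^4\le Q$ and $\Lambda\le16nQ$. Rescale the capacity to $B_0=\Lambda/16$ and the sizes to $\bar w_i=\lfloor w_iB_0/B\rfloor$. In the original units, this lowers each overflow by an amount between $0$ and $B$.

Let $\xi_{ij}\ge0$, with $\sum_j\xi_{ij}=1$, be the fraction of item $i$ placed on $[j,j+\bar w_i)$, where $0\le j\le B_0$. Let $\gamma(m)$ be the total weight covering the integer $m$. By linear programming, minimize
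$$\Phi(\gamma)=\sum_{m\in\mathbb Z}\big(\gamma(m)-K\cdot\mathbf 1[0\le m<B_0]\big)_+ .$$
The minimum is at most the optimal overflow: place the items of each bin consecutively, and move any start beyond $B_0$ back to $B_0$.

Form $\pi$ by adding weight $\xi_{ij}$ to the triple $(\Lambda/4+j,\ \Lambda/4+\bar w_i,\ \Lambda/2-j-\bar w_i)$, and apply Theorem 2. The prefixes with $y\ge3\Lambda/4$ show that $\big||P|-n\big|\lesssim1$. After adding or deleting that many triples, we have $|P|=n$ and $\Delta:=\|\partial P-\partial\pi\|\lesssim\Lambda$.

Each triple of $P$ encodes a start $e_1-\Lambda/4$, a length $e_2-\Lambda/4$ and an end $\Lambda/2-e_3$. Match the items to the triples in order of length. The total difference in length equals the contribution of line 2 to $\Delta$. Place each item at the start of its triple. The coverage of $m$ is the number of starts up to $m$ minus the number of ends up to $m$. Hence it changes by at most $\Delta$ in $\ell_1$, and $\Phi$ grows by at most $\Delta$.

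Give each bin a mark, initially $0$, and process the items by increasing start $j$. Assign the item to a bin with the least mark $r$, and *keep* its part inside $[r,B_0)$. If this part is nonempty, move the mark to its end. The kept parts of a bin are disjoint, and by induction they cover everything from $\max\{j,0\}$ up to its mark. So a point of $[0,B_0)$ is discarded from an item only if $K$ kept parts cover it. The overflow is at most the discarded length, which is at most $\Phi$.

The total error is at most $3B+\Delta B/B_0\lesssim B$, and $h=O(\log\log(K+4))$. ∎

**Corollary 1:** *The additive guarantee of Theorem 1 also holds for minimizing $\sum_k\max\{B,\mathrm{load}_k\}$ (extensible bin packing) and for maximizing $\sum_k\min\{B,\mathrm{load}_k\}$ (maximum bin load). If the configuration LP packs $n$ items into at most $K$ bins, then $\beta=O(B(\log\log(n+4))^c)$.*

**Proof:** The two objectives are $KB$ plus the overflow and $\sum_iw_i$ minus the overflow. A fractional packing that covers each item exactly once gives $\xi$ with $\Phi=0$, and we argue as above without gluing. ∎

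We now prepare the proof of Theorem 2. A *window of level $\ell$* is a dyadic interval of length $2^\ell$ on one line. For a *stage* $t\in\{0,\dots,\tau\}$, a *$t$-cell* is a window of length $Q^t$. Each line has $V_t=\Lambda/Q^t$ such cells. The *band* of $t$ consists of the levels $\ell\ge1$ with $(t-3)h<\ell\le th$.

For a window $J$ of positive level, let $J^+$ be its right half. Let $\chi_J$ equal $1$ at $\min J^+$, $-1$ at $\min J$, and $0$ elsewhere. Every $\sigma$ equals $\sum_J\sigma(J^+)\chi_J$ plus, on each line, its total placed at $0$. Hence
$$\|\sigma\|\le N(\sigma):=\Lambda\sum_\theta|\sigma(\text{line }\theta)|+\sum_J|J|\,|\sigma(J^+)|. \tag{1}$$
The windows of length at most $r$ contribute at most $2r|\sigma|_1$ to $N(\sigma)$. If $\sigma$ sums to zero on every window of length $r$, nothing else contributes.

We use the Beck–Fiala argument in the following setting. Each variable is confined to an interval of length at most 1, and is *live* while in its interior. It has at most three *terminals*, each with a sign. The *value* of a set of terminals is the signed sum of their variables. We are given $k$ *hard* linear forms and a family of *soft* sets of terminals, with each terminal in at most $d$ soft sets. A soft set is *active* while it has more than $12d$ live terminals.

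**Proposition 2:** *One can move the live variables, preserving the hard forms and the values of the currently active sets, until no nonzero direction preserves them all. Then each soft value has changed by at most $12d$, and at most $2k$ variables are live.*

**Proof:** Follow such a direction until a variable reaches an end of its interval, and repeat. With $m$ live variables there are at most $m/4$ active sets, so finally $m\le k+m/4$. ∎

In our applications the directions come from integer matrices of polynomial size, so the running time is polynomial. A weight is always confined between its floor and its ceiling.

Apply Proposition 2 to $Q\pi$, with no hard forms and with all windows soft. After division by $Q$, the change in $\partial\pi$ has $N=O(T^2\Lambda/Q)$. Thus we may assume that **every positive weight of $\pi$ is at least $1/Q$**.

## 3. CONSTRUCTION OF A RESERVOIR

A direct rounding can lose about $\Lambda$ in (1) at each of the $T$ levels. We first set aside triples whose exchange cancels such losses. This is cheap where part of $\pi$ has nearly uniform marginals. Almost everywhere else, every triple will have an endpoint in a very small set.

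### 3.1 Carriers

Let $\Gamma$ be the least power of two with $\Gamma\ge\tau$. For each $s\in\{1,2,4,\dots,\Gamma\}$ we define weightings $\nu_{s,0}\le\dots\le\nu_{s,\tau}$.

At stage $t$, start from the previous weighting $\nu$, or from zero if $t=0$. A $t$-cell $I$ is *light* if $\partial\nu(I)<|I|$, and *heavy* if $\partial\nu(I)=Q^{41s}|I|$. Suppose that a triple $e$ has $\nu(e)<Q^{t-9}\pi(e)$, has an endpoint in a light $t$-cell, and has none in a heavy $t$-cell. Raise $\nu(e)$ until one of these conditions fails. When no such triple remains, the result is $\nu_{s,t}$.

No $t$-cell has density above $Q^{41s}$. The sum of $\min\{\partial\nu(I),|I|\}$ over the current cells grows at least as fast as $|\nu|$, and does not fall when $t$ increases. Hence $|\nu_{s,t}|\le3\Lambda$.

Define $\nu'_{s,t}$ by the same procedure, with the upper bound $Q\nu_{s,t}(e)$ and without the condition on heavy cells. Put $\mu_{s,t}=\nu_{s,t}+\nu'_{s,t}$. This is nondecreasing in $t$, and for all $t$-cells $I$,
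$$|\mu_{s,t}|\le6\Lambda,\qquad \mu_{s,t}\le2Q\nu_{s,t}\le 2Q^{t-8}\pi,\qquad \partial\nu_{s,t}(I)\ge|I|/Q\ \Rightarrow\ \partial\mu_{s,t}(I)\ge|I|. \tag{2}$$

For a weighting $\alpha$, let $\rho_j^\alpha(y)=\partial\alpha(I)/|I|$, where $I$ is the $j$-cell of $y$. For $t\ge8$, put
$$\eta_{s,t}=\sum_{\alpha\in\{\nu_{s,t},\,\mu_{s,t}\}}\ \sum_y\Big(\sqrt{\rho^\alpha_{t-8}(y)}-\sqrt{\rho^\alpha_t(y)}\Big)^2 .$$

For an offset $t_0\in\{1,\dots,\Gamma\}$, let $s(t)=\gcd(t+t_0,\Gamma)$. Among any $m\le\Gamma$ consecutive stages, one has $s(t)>m/2$. A stage is *working* if $5\le t\le\tau-11$, and then we put $\eta_t=\eta_{s(t),t+3}$.

**Proposition 3:** *For some offset, $\sum_t\eta_t\lesssim\Lambda$.*

**Proof:** Fix $s$, and let $\alpha_t$ be either of the two sequences. Put $H(\alpha,j)=\sum_y\rho^\alpha_j\ln\rho^\alpha_j$. Since $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$, the term of $\alpha_t$ in $\eta_{s,t}$ is at most $H(\alpha_t,t-8)-H(\alpha_t,t)$. All densities involved are at most $2Q^{41s+9}$, so convexity gives
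$$H(\alpha_t,t-8)\le H(\alpha_{t-8},t-8)+O(hs)\,(|\alpha_t|-|\alpha_{t-8}|).$$
Also $|H(\alpha_t,t)|=O(hs\Lambda)$. The sum over $t$ telescopes, so $\sum_t\eta_{s,t}\lesssim s\Lambda$. For a uniformly random offset, $s(t)=s$ has probability at most $1/s$. There are at most $h$ values of $s$, so the expectation of $\sum_t\eta_t$ is $\lesssim\Lambda$. ∎

We analyze such an offset. The algorithm tries all offsets and returns the best result.

### 3.2 Anchors and Bridges

For a working stage $t$, call the $(t+3)$-cells *blocks*, and write
$$\nu=\nu_{s(t),t+3},\quad \mu=\mu_{s(t),t+3},\quad \rho=\rho^\mu_{t-5},\quad \bar\rho=\rho^\mu_{t+3},\quad u_0=Q^{t-4},\quad R=Q^{t+2}.$$
Obtain $\nu^\circ$ from $\nu$ by deleting the triples with an endpoint in a block of $\nu$-density below $1/Q$. The deleted weight is at most $3\Lambda/Q$. By (2), $\bar\rho\ge1$ at all remaining endpoints.

For each level $\ell$ in the band of $t$, apply Proposition 2 to $z=200h\,2^{-\ell}\nu^\circ$. The hard forms are $\sum_{y\in I}\partial z(y)$ and $\sum_{y\in I}y\,\partial z(y)$ for all $(t+1)$-cells $I$. The soft sets are the windows of lengths from $u_0$ to $Q^{t+1}$, and we take $d=6h$. The result $z'$ has at most $12V_{t+1}$ fractional weights. The triples with $z'(e)\ge1$ are the *$(t,\ell)$-anchors*. Their number is at most $|z|\lesssim\Lambda/2^\ell$. Stages that are not working have no anchors.

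**Proposition 4:** *Let $t$ be working and $\ell$ in its band. The level-$\ell$ windows that lie in blocks of $\nu$-density at least 1 and contain no endpoint of a $(t,\ell)$-anchor have total length $O(\eta_t+\Lambda/Q)$.*

**Proof:** A window $J$ in such a block with $\partial\nu(J)<\frac34|J|$ contributes at least $(1-\sqrt{3/4})^2|J|$ to $\eta_t$. The windows that lose more than $|J|/4$ in passing to $\nu^\circ$ have total length $O(\Lambda/Q)$. So do the windows that meet a fractional triple of $z'$. Any other window in such a block has $\partial z'(J)\ge100h-72h>0$, and therefore meets an anchor. ∎

Let $e$ be a $(t,\ell)$-anchor. Take level-$\ell$ windows $J,J'$ on different lines, each equal or adjacent to the level-$\ell$ window containing the endpoint of $e$ on its line. The *bridge* between $J$ and $J'$ consists of two triples. The first has endpoints $\min J^+$ and $\min J'$, and the second has endpoints $\min J$ and $\min J'^+$. Their third endpoints coincide. So replacing the first by the second adds $\chi_{J'}-\chi_J$ to the marginals. Both have the form $e+v$ with $\|v\|_\infty\le4\cdot2^\ell$.

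The *reservoir* $G$ contains $A$ copies of both triples of every bridge, counted separately for each $(t,\ell,e)$. The integer $A\lesssim1$ is fixed in Section 4.3.

Let $\mu^*$ be a vertex of the polytope of weightings $0\le\mu^*\le2Q^{t-5}\pi$ such that $\partial\mu^*$ and $\partial\mu$ have equal sums on every $(t-5)$-cell. By (2), the polytope contains $\mu$. At most $3V_tQ^5$ weights of $\mu^*$ lie strictly between their bounds. At most $3V_tQ^6$ equal a positive upper bound, since such a bound is at least $2Q^{t-6}$.

Let $E$ consist of the support of $\pi$ and the following triples, *added at stage $t$* for each working $t$:

- the bridge triples $e+v$ and their reflections $e-v$;
- the triples obtained from the support of $\mu^*$ by adding $u$ to one endpoint and $-u$ to another, where $u$ is a power of two in $[u_0,R)$.

At most $V_tQ^7$ triples are added at stage $t$. Each is within $Q^{t+2}$ of a triple of $\pi$ in every coordinate. In particular, all endpoints of $E$ lie in $[0,3\Lambda/4]$.

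### 3.3 The Cost of the Reservoir

**Proposition 5:** *One can compute a weighting $x\ge0$ on $E$ with $\|\partial x+\partial G-\partial\pi\|\lesssim\Lambda$.*

**Proof:** Minimizing this norm is a linear program. By duality, its value is the maximum of $\langle S,G\rangle-\langle S,\pi\rangle$ over functions
$$S(e)=f(e_1)+f(e_2)+f(e_3)\quad\text{with }S\ge0\text{ on }E.$$
Here $f$ is given on each line by a 1-Lipschitz function on $\mathbb Z$ that vanishes at $\Lambda$. Fix such an $S$ and a working stage $t$, and put
$$\varepsilon_t=\eta_t+(\Lambda+\langle S,\pi\rangle)/Q.$$
We show that the bridges of stage $t$ contribute $\lesssim\varepsilon_t$ to $\langle S,G\rangle$. This suffices by Proposition 3, because after summing over $t$ the coefficient of $\langle S,\pi\rangle$ is at most $\tau/\sqrt Q\le1$.

*Second differences.* Write $\Delta_uf(y)=f(y+u)-2f(y)+f(y-u)$. Let $g=\Delta_uf$ for a power of two $u\in[u_0,R)$. Then $|g|\le2u$, and $g$ is 4-Lipschitz.

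For $e$ in the support of $\mu^*$ and $\theta\ne\theta'$, put $q_{\theta\theta'}=2S(e)+g(e_\theta)+g(e_{\theta'})$. This is a sum of two values of $S$ on $E$, so it is nonnegative. Since $g(e_1)=\frac12(q_{12}+q_{13}-q_{23})-S(e)$, and symmetrically for the other endpoints,
$$\sum_\theta|g(e_\theta)|\le12S(e)+3\sum_\theta g(e_\theta).$$
Sum this against $\mu^*$. We have $\langle S,\mu^*\rangle\le2u\langle S,\pi\rangle/Q$, and replacing $\partial\mu^*$ by $\rho$ costs $O(Q^{t-5}\Lambda)$. Thus
$$\sum_y|g|\rho\le3\sum_yg\rho+O(u\varepsilon_t).$$

The sum of $g$ over a block telescopes and has absolute value at most $2u^2$. So $|\sum_yg\bar\rho|=O(u\Lambda/Q)$. With $\delta=(\sqrt\rho-\sqrt{\bar\rho})^2$, we have $\sum_y\delta\le\eta_t$ and
$$|\rho-\bar\rho|\le\rho/6+7\delta,\qquad \bar\rho\le2\rho+2\delta,\qquad \rho\le2\bar\rho+2\delta. \tag{3}$$
The first inequality gives $3\sum g\rho\le\frac12\sum|g|\rho+O(u\varepsilon_t)$, so $\sum|g|\rho=O(u\varepsilon_t)$. The second then gives
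$$\sum_y\bar\rho\,|\Delta_uf|=O(u\varepsilon_t). \tag{4}$$

*Slopes.* Let $f_u=f*\kappa_u$, where $\kappa_u(j)=(u-|j|)_+/u^2$, and let $\nabla$ be the forward difference. Direct computation gives
$$|f-f_u|\le u,\qquad \Delta_1f_u=\Delta_uf/u^2,\qquad f_{2u}-f_u=\tfrac14\,\kappa_u*\Delta_uf.$$
Consequently, $|\nabla f_{2u}(y)-\nabla f_u(y)|\le u^{-2}\sum_{|y'-y|\le u}|\Delta_uf(y')|$.

Put $\psi=|\nabla f_{u_0}-\nabla f_R|\le2$. The positions within $R$ of an end of their block carry $O(\Lambda/Q)$ of $\sum\bar\rho$. For the other positions, apply (4) to the $6h$ values of $u$. We obtain
$$\sum_y\bar\rho\,\psi\lesssim\varepsilon_t,\qquad|\Delta_1f_R|\le2/R. \tag{5}$$

*Anchors.* Fix $\ell$ in the band. The sum of $S$ over the $(t,\ell)$-anchors is at most
$$\langle S,z'\rangle=\langle S,z\rangle+\langle f,\partial z'-\partial z\rangle .$$
The first term is $\lesssim\langle S,\pi\rangle/Q^3$. In the second, replacing $f$ by $f_{u_0}$ costs $O(u_0|z|)\lesssim\Lambda/Q$. This leaves $-\sum_yD\,\nabla f_{u_0}$, where $D(y)=(\partial z'-\partial z)([0,y])$.

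By the hard forms, $D$ vanishes at the last position of every $(t+1)$-cell and sums to zero on that cell. It also vanishes wherever $\bar\rho<1$. By the soft sets, $|D(y)|$ is at most $O(h^2)$ plus the value of $\partial z+\partial z'$ on the window of length $u_0$ containing $y$. These last terms sum to $\lesssim\Lambda/Q$ over all $y$.

As $\nabla f_R$ varies by at most $2/Q$ on a $(t+1)$-cell, we get $|\sum D\,\nabla f_R|\lesssim\Lambda/Q$. By (5), $\sum|D|\psi\lesssim\varepsilon_t$. So the sum of $S$ over the anchors is $\lesssim\varepsilon_t$.

*Bridges.* Since $S(e-v)\ge0$, we have $S(e+v)\le2S(e)+\sum_\theta\Delta_{|v_\theta|}f(e_\theta)$. Let $J$ be the level-$\ell$ window of $e_\theta$, and let $9J$ be the concentric interval nine times as long. Splitting $f$ into $f-f_{u_0}$, $f_{u_0}-f_R$ and $f_R$ gives
$$|\Delta_{|v_\theta|}f(e_\theta)|\le O(2^\ell/Q)+\psi(9J).$$
The first term sums to $\lesssim\Lambda/Q$ over the anchors.

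A window $J$ meets no anchor unless $\bar\rho\ge1$ on it. In that case it meets $\lesssim1+\rho(J)/|J|\lesssim(\bar\rho(J)+\delta(J))/|J|$ anchors, by (3). When we sum $\psi(9J)$ over the anchors, the terms with $\delta$ contribute $\lesssim\eta_t$. The terms with $\bar\rho$ contribute $\lesssim\sum\bar\rho\psi+\Lambda/Q$, where $\Lambda/Q$ covers the windows for which $9J$ leaves its block. Each anchor has $O(1)$ bridges and the band has $3h$ levels, so (5) completes the proof. ∎

### 3.4 Open and Closed Cells

Let $W_{s,t}$ be the union, over $t'\ge t$, of the $t'$-cells that are heavy for $\nu_{s,t'}$. Its size is at most $9(\tau+1)\Lambda Q^{-41s}$. Let $m_{s,t}(y)$ be the $\pi$-weight of the triples that have an endpoint in the $t$-cell of $y$ and no endpoint in $W_{s,t}$. It is nondecreasing in $t$.

For a working $t$, let $Z_t$ be $W_{s(t),t+11}$ together with the adjacent $(t+11)$-cells. For other $t$, let $Z_t=\emptyset$. Then
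$$|Z_t|\le\Lambda Q^{-40s(t)}. \tag{6}$$
In particular, $t+4s(t)\le\tau$ whenever $Z_t\neq\emptyset$. Let $\hat Z$ be the union, over all $t$, of the $(t+4s(t))$-cells that meet $Z_t$. Then $|\hat Z|\le\Lambda/Q$.

**Definition 3:** A $t$-cell is *open* if $t$ is not working or one of the following holds, and *closed* otherwise.

- (O1) $m_{s(t),t+11}>0$ on the cell.
- (O2) It lies in the first or last $(t+10)$-cell of its $(t+11)$-cell.
- (O3) It contains an endpoint of a triple added to $E$ at a stage $t'\ge t+9$.
- (O4) It is contained in $\hat Z$.

For $\ell$ in the band of $t$, a level-$\ell$ window in an open $t$-cell is *bare at stage $t$* if it contains no endpoint of a $(t,\ell)$-anchor.

**Proposition 6:** *(a) A triple of $E$ with an endpoint in a closed $t$-cell has an endpoint in $Z_t$. (b) The total length of the bare windows, over all stages and levels, is $\lesssim\Lambda$.*

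**Proof:** (a) As (O3) fails, the triple is within $Q^{t+10}$ of a triple $e$ of $\pi$. As (O2) fails, $e$ has an endpoint in the same $(t+11)$-cell. As (O1) fails, $e$ has an endpoint in $W_{s(t),t+11}$. The corresponding endpoint of the given triple lies in $Z_t$.

(b) At most 16 stages are not working. Conditions (O2)–(O4) cover $O(\Lambda/Q)$ positions per stage. Blocks that are not light for $\nu$ are handled by Propositions 3 and 4.

It remains to consider (O1) in a light block. Write $s=s(t)$. Every triple that meets the block and avoids $W_{s,t+3}$ has reached its upper bound $\nu(e)=Q^{t-6}\pi(e)$. Hence the positions $y$ in question satisfy
$$m_{s,t+3}(y)<Q^9\quad\text{and}\quad m_{s,t+11}(y)>0 .$$
Fix $s$ and count such pairs $(t,y)$. By monotonicity, each $y$ has $O(1)$ such stages with $t+22>\tau$ or $m_{s,t+22}(y)\ge Q^9$. For any other pair, the $(t+22)$-cell of $y$ meets fewer than $Q^{10}$ triples of $\pi$ that avoid $W_{s,t+22}$. So $m_{s,t+11}$ is positive on less than a $1/Q$ fraction of that cell. Thus there are $O(\Lambda)$ pairs for each $s$. ∎

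## 4. ROUNDING AGAINST THE RESERVOIR

We now round the weighting $x$ of Proposition 5 so that essentially all errors occur in the bands of open cells. In closed cells, Proposition 6(a) lets us control one endpoint of each triple with very few constraints. The other two endpoints form a bipartite graph.

### 4.1 Periods and Test Sets

Let $\zeta(y)$ be the largest $t$ for which the $t$-cell of $y$ lies in $\hat Z$, or $-1$ if there is none. Split $x$ into three parts according to an index $\theta$ that maximizes $\zeta(e_\theta)$. We round each part separately. By symmetry, let $x$ now denote the part with $\theta=3$.

Lower the total weight by less than 1 to make it an integer. This changes the marginals by at most $3\Lambda$ in $\|\cdot\|$. Between consecutive positions $y,y+1$, introduce an *arc* whose weight is the fractional part of $\partial x([0,y])$. It has a negative terminal at $y$ and a positive one at $y+1$. The terminals of a triple are its three endpoints, all positive.

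Triples of this part and arcs are called *elements*. From now on $x$ includes the arcs, and $\partial$ counts terminals with their signs. So $\partial x$ is integer-valued.

An element is *open at stage $t$* if all its terminals lie in open $t$-cells. This holds at stages $0$ and $\tau$. A *period* of the element is a pair $(a,b)$ of consecutive stages at which it is open. The *period* of an open $a$-cell, $a<\tau$, is $(a,b)$, where $b>a$ is the least stage at which an open cell contains it. The *length* of a period is $b-a$.

For $b-a\ge2$, fix a stage $t^*$ with $a<t^*<b$ and $s(t^*)\ge(b-a)/4$, and put $Z(a,b)=Z_{t^*}$. By (6),
$$|Z(a,b)|\le\Lambda Q^{-10(b-a)}. \tag{7}$$
A triple $e$ with period $(a,b)$ has an endpoint in $Z(a,b)$, by Proposition 6(a). Hence $\zeta(e_3)\ge t^*+4s(t^*)\ge b$, and by (O4),
$$e_3\text{ lies in an open }t\text{-cell for every }t\le b. \tag{8}$$

Next, let $J$ be a window that is not bare at stage $a$, whose level $\ell$ is in the band of $a$, and that lies in an open $a$-cell of period $(a,b)$ with $b-a\ge2$. Choose an $(a,\ell)$-anchor meeting $J$. The $t^*$-cell of $J$ is closed, so this anchor has an endpoint in $Z(a,b)$. That endpoint is on another line, because $Z(a,b)$ consists of open $t^*$-cells. Its level-$\ell$ window is the *hub* of $J$.

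**Definition 4:** The *test sets* of stage $t$ are the following, for each $\ell$ in its band. Here $J$ ranges over level-$\ell$ windows.

- (T1) The sets $J^+$, for $J$ in an open $t$-cell.
- (T2) For each window $U$ contained in an open $(t+1)$-cell, the union of the $J^+$ with $J\subseteq U$.
- (T3) For each $b\ge t+2$ and each hub, the union of the $J^+$ such that $J$ lies in an open $t$-cell of period $(t,b)$ and has this hub.

A position lies in at most $d=21h^2$ test sets of one stage.

### 4.2 The Rounding Procedure

**Proposition 7:** *One can round each weight of $x$ up or down in polynomial time so that the result $\bar x$ satisfies $\partial\bar x-\partial x=\omega+\sum_t\sigma^t$, where $N(\omega)\lesssim\Lambda$ and, for every $t$:*

*(i) $\sigma^t$ is supported on the open $t$-cells and sums to zero on each of them;*

*(ii) $|\sigma^t|_1\lesssim V_tQ^2$;*

*(iii) $|\sigma^t(X)|\lesssim1$ for every test set $X$ of stage $t$, with a bound independent of $A$.*

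**Proof:** We run stages $t=0,\dots,\tau$. An element and its terminals are *live* while its weight is fractional. A change of weight makes a signed contribution at each terminal. We add this contribution either to $\omega$ or to some $\sigma^a$. In the latter case we say that it is *booked to* the open $a$-cell containing the terminal.

*Side forms.* Suppose that a triple is live at the end of stage $a$ and has a period $(a,b)$ of length at least 2. One of its terminals in $Z(a,b)$ is *parked* from then until Step 3 of stage $b$ begins. Contributions at parked terminals go to $\omega$. Each period $(a,b)$ of length at least 2 has two kinds of *side forms*:

- for each $\max\{a-1,0\}$-cell in $Z(a,b)$, the value of the terminals parked there for this period;
- the value $\sigma^a(X)$, for each set $X$ of type (T3) belonging to this period.

We keep these forms constant from the end of stage $a$ until Step 3 of stage $b$ begins.

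A period is *current* at stage $t$ if $a<t\le b$. By (7), a current period of length $m\ge2$ has at most $2V_aQ^{3-10m}\le2V_tQ^{3-9m}$ side forms. There are at most $m$ such periods. Hence, for every $L\ge1$,
$$\text{the current periods of length at least }L\text{ have at most }V_tQ^{-5L}\text{ side forms.} \tag{9}$$

*The invariant.* The *nodes* of stage $t$ are the maximal open cells of stages at most $t$. They partition the lines. A node is a *junction* if it is a $t$-cell or contains a terminal that is parked during Step 3 of stage $t$. A node is *regular* if it is not a junction and contains exactly two live terminals.

An element with a terminal in a non-junction node is not open at $t$, so it has exactly two unparked terminals. Joining live elements at regular nodes therefore arranges them into paths and cycles. A path may consist of one element. At the end of Step 3 of stage $t$, the following will hold:

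> **(I)** The sum of $\partial x$ over each node is unchanged. At most $60V_t$ live unparked terminals lie in nodes that are not regular. There are at most $V_t$ cycles.

In particular, there are at most $60V_t$ paths, and at most $60V_t$ live elements are open at $t$.

Consider a triple whose two unparked terminals lie in regular nodes. By (8), its parked terminal is $e_3$. If we reverse all signs on line 2, such a triple has one positive and one negative unparked terminal, just as an arc does. So we can *push flow* along consecutive elements of this kind without changing the sums at the nodes between them. These sums are integers, so all the elements become integral at the same moment.

Stage 0 consists of Step 3 only. For $t\ge1$, put $\Pi=61V_{t-1}$. Steps 1 and 2 use the nodes of stage $t-1$.

**Step 1: Confine the paths to few cells.** Cut the paths and cycles at every regular node that lies in an open $t$-cell. Call the parts *links*; an uncut cycle counts as one link. *Set aside* the first and last link of every path, and one link of every cycle. Links that are set aside do not move again before Step 3.

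A *strand* is a sequence of consecutive remaining links. Initially there are at most $\Pi$ maximal strands. Flow along a strand is one variable ranging in an interval of length 1, and its terminals are the two ends of the strand. Contributions at its inner nodes, including nodes inside links, are booked to those nodes. A strand *visits* the open $t$-cells that contain the ends of its links.

There are at most $2^{5T}$ strands, maximal or not, and there are $3V_t$ cells of stage $t$. The greedy hitting-set algorithm thus finds a family $\mathcal H$ of $O(TV_t/Q)$ open $t$-cells such that every strand visiting at least $Q$ cells visits one in $\mathcal H$. Cut the maximal strands at all nodes in cells of $\mathcal H$. Each piece visits at most $2Q$ cells, since without its first and last link it visits none in $\mathcal H$.

Hold the first and last piece of each maximal strand fixed, and apply Proposition 2 to the other pieces. The hard forms are the side forms and, for each cell of $\mathcal H$, the value of the ends in it. All windows inside cells of $\mathcal H$ are soft. The contributions at the ends go to $\omega$. They increase $N(\omega)$ by $O(|\mathcal H|Q^tT^2)=O(T^3\Lambda/Q)$. At most $2\Pi+4V_t\le3\Pi$ pieces remain live.

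**Step 2: Remove loops.** We perform rounds for $L=1,2,4,\dots$. A round starts with at most $3\Pi$ disjoint live strands, each visiting at most $2Q$ cells. All their elements and inner nodes have current periods of length at least $L$.

Call a link *short* if one of its elements, or a node containing one of its unparked terminals, has a current period of length less than $2L$. Such a period starts at some $a\ge t-2L+1$. For each $a$, at most $60V_a$ live elements and $3V_a$ nodes have a period starting at $a$. So the strands contain at most $V_tQ^{2L}$ short links. Set aside every $Q^{2L}$-th short link along each strand. This leaves at most $4\Pi$ strands, each with fewer than $Q^{2L}$ short links.

In each strand, take the part from its beginning to its last visit to its first cell. If nonempty, this part is a *loop*. Set aside the next link, if any, and repeat on the rest. Each strand yields at most $2Q$ loops and at most $2Q$ links set aside. The two ends of a loop lie in the same open $t$-cell and make opposite contributions. We book them to that cell.

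Apply Proposition 2 to the loops, with the test sets of stage $t$ soft. As hard forms take the side forms of the current periods of length at least $L$; the loops affect no other current side form. By (9), at most $2V_tQ^{-5L}$ loops remain live. Set aside their short links. At most $2V_tQ^{-3L}\le3\Pi$ strands remain, and they satisfy the conditions for round $2L$.

Once $2L>\tau$, every link is short. So after at most $h$ rounds, every live link has been set aside. The total number of loops formed and links set aside is $\lesssim\Pi Q\lesssim V_tQ^2$.

**Step 3: Restore the invariant.** Unpark the terminals whose period ends at $t$. Their triples are open at $t$, so each live one is a link by itself. Any other live unparked terminal in an open $t$-cell is an end of a link. Therefore
$$\text{the open }t\text{-cells now contain }\lesssim V_tQ^2\text{ live unparked terminals.} \tag{10}$$
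We need (10) only for $t\ge1$, since (i) forces $\sigma^0=0$.

Pass to the nodes of stage $t$. Apply Proposition 2 to all live elements with their unparked terminals, and book each such terminal to its node. The hard forms are the value of the unparked terminals in each node, and the side forms still in force. For terminals in open $t$-cells, the soft sets are the test sets of stage $t$. In a node of stage $a<t$, they are the sets (T1) of stage $a$ inside that node. We use $d=21h^2$ throughout.

We verify (I). Each group of contributions made so far sums to zero on an open cell of stage at most $t$ containing it. So the node sums are unchanged and integral. A non-junction node therefore cannot have exactly one live terminal. The parked terminals of one side form lie in a single node, so by (9) there are at most $4V_t$ junctions.

Let $r$ be the number of regular nodes. Let $n_1$ be the number of live unparked terminals at junctions, and $n_2$ the number at the remaining non-regular nodes. Dividing each live element equally among its unparked terminals shows that there are at least $r+n_1/3+n_2/2$ live elements.

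Active soft sets contain no terminal of a regular node, so there are at most $(n_1+n_2)/12$ of them. No direction preserves all constraints, so
$$r+\frac{n_1}3+\frac{n_2}2\le r+4V_t+\frac{n_2}3+\frac{n_1+n_2}{12}+V_t .$$
This gives $n_1+n_2\le60V_t$. Flow around a cycle preserves all node forms and active soft sets. Hence there are no more cycles than side forms, and (I) holds.

After stage $\tau$, at most 60 terminals are live. Round their elements up and add the contributions to $\omega$.

*The bounds.* The last rounding and all executions of Step 1 add $O(\Lambda+T^4\Lambda/Q)=O(\Lambda)$ to $N(\omega)$. At most $60V_a$ terminals are parked after stage $a$. For $a\ge1$, their contributions cancel on each $(a-1)$-cell, so they add $O(\Lambda/Q)$. For $a=0$, they cancel at each position. Thus $N(\omega)\lesssim\Lambda$. Property (i) holds by construction.

Consider an open $t$-cell $I$ from the start of Step 3 of stage $t$. No terminal becomes unparked in $I$ while $I$ remains a node, because unparking at stage $b$ happens in an open $b$-cell. Once a terminal ceases to be booked to $I$, it is never booked to $I$ again. So from any moment on, each live terminal adds at most 1 in absolute value to $\sigma^t$. Together with (10) and the count of loops, this proves (ii).

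Stage $t$ books to $\sigma^t$ in at most $h+1$ applications of Proposition 2, and each changes a test set by at most $12d$. It remains to consider later stages.

- The sets (T3) are held fixed by side forms.
- Open $t$-cells inside an open $(t+1)$-cell are junctions, and they cease to be nodes in the next Step 3. Nothing more is booked to them, so the sets (T2) do not change.
- A set (T1) changes only when it has at most $12d$ live unparked terminals. This also holds in Steps 1 and 2, where the old nodes that receive contributions are regular. So it changes by at most $12d$ in total.

This proves (iii), with the bound $O(h^3)$. ∎

### 4.3 Absorbing the Error

**Proof of Theorem 2:** Let $\sigma=\partial\bar x-\partial x$, which is integer-valued. For each level $\ell$, form a network whose vertices are the level-$\ell$ windows and whose edges are the bridges, each with capacity $A/3$ in either direction. Give the window $J$ the supply $\sigma(J^+)$.

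One unit of flow from $J$ to $J'$ is realized by one exchange in the reservoir. It lowers the coefficient of $\chi_J$ by 1, raises that of $\chi_{J'}$ by 1, and changes nothing else. Choose a flow that minimizes the sum of the absolute remaining supplies. This is a minimum-cost flow problem with integer data, so we can compute an integral optimum.

To bound the resulting value of (1), it suffices to exhibit fractional flows. We leave $\omega$ in place and treat each $\sigma^t$ separately. By (i), $\sigma^t$ has no coefficients above its band. By (ii), the levels below the band cost at most $2Q^{t-3}|\sigma^t|_1\lesssim\Lambda/Q$. The band of stage $\tau$ costs $\lesssim\Lambda$, by (T1). Now let $t<\tau$, let $\ell$ be in the band of $t$, and consider the open $t$-cells according to their periods.

*Periods of length at least 2.* Send $\sigma^t(J^+)$ from each window $J$ that is not bare to its hub. By (T1) and (T3), the supply left is $\lesssim1$ per bare window and per pair of a period and a hub. By (7), there are at most $V_t/Q$ such pairs, and they cost $\lesssim\Lambda/Q$.

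*Periods of length 1.* The *track* of such a cell is its $(t+1)$-cell if $\ell>(t-1)h$, and the cell itself otherwise. In either case, the track is an open cell of length at least $Q2^\ell$, and $\ell$ lies in the band of its stage. We use the anchors and bare windows of that stage.

Let $J_1,\dots,J_m$ be the level-$\ell$ windows of a track, in order, and put $F_i=\sum_{j\le i}\sigma^t(J_j^+)$. This is a sum of $O(h)$ values of sets (T2), so $|F_i|\lesssim1$. If $i<m$ and $J_i$ is not bare, take an anchor meeting $J_i$, and let $J'$ be the level-$\ell$ window of one of its other endpoints. Send $F_i$ from $J_i$ through $J'$ to $J_{i+1}$. The supply left is $\lesssim1$ per bare window and per track. The terms for the tracks cost $\lesssim\Lambda/Q$.

The bridges of one anchor serve at most three windows, for at most two values of $t$. So their load is $\lesssim1$, with a bound independent of $A$. We fix $A/3$ to be an integer $h^{O(1)}$ above this bound.

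Sum over all stages and levels. By Proposition 6(b), the remaining error has $N\lesssim\Lambda$. Deleting the arcs from both $x$ and $\bar x$ changes the error by at most $3\Lambda$ in $\|\cdot\|$.

Carry this out for each of the three parts, using one third of the reservoir for each. Let $P$ be the sum of the three rounded parts and the reservoir after its exchanges. Then $P$ is a nonnegative integer weighting on $E$, and Proposition 5 gives $\|\partial P-\partial\pi\|\lesssim\Lambda$. There are at most $\Lambda^2$ triples, and every step is a greedy procedure, a linear program, a flow computation or an application of Proposition 2. The running time is therefore polynomial. ∎

## 5. CONCLUSIONS

We have shown that IBPN under the $L_1$-norm can be solved in polynomial time with additive error $B(\log\log K)^{O(1)}$. In particular, $n$ items that fit fractionally into $K$ bins fit integrally after a total size of $B(\log\log n)^{O(1)}$ is removed, although packing them unchanged can require $\Omega(\sqrt{\log n/\log\log n})$ further bins.

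We have not optimized the exponent or the constants, and the algorithm is not meant to be practical. We also prove no lower bound. It remains open whether an error of $O(B)$ is achievable, and whether $B$ can be replaced by the largest item size.
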